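\documentclass[a4paper,UKenglish]{lipics-v2019}

\newcommand{\two}{\mathbf{2}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\vccl}{\mathrm{vc}_{\mathrm{cl}}}
\newcommand{\vcop}{\mathrm{vc}_{\mathrm{op}}}
\newcommand{\vcdec}{\mathrm{vc}_{\mathrm{dec}}}

\title{A Fundamental Theorem for Computable Learning with Continuous Features}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Computable Learning with Continuous Features}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Machine learning theory}
\keywords{PAC learning, computable analysis, VC dimension}
\nolinenumbers
\hideLIPIcs

\begin{document}

\maketitle

\begin{abstract}
The VC dimension tells us which classes can be learned, but not whether a program can do the learning. For discrete inputs, the latter question is settled by the effective VC dimension. We settle it for real-valued features, and for every computable metric space $X$. Finite VC dimension means that some power $X^k$ is covered by sets on each of which one fixed labelling is impossible. A class of binary functions is computably learnable from realisable data iff these sets can be chosen effectively \emph{closed}, and agnostically iff they can be chosen effectively \emph{open}. In both cases the least such $k$ governs the sample complexity, up to constant factors. Half-spaces, for instance, are computably learnable in the first sense and not in the second.
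\end{abstract}

\section{Introduction}

The fundamental theorem of statistical learning says that a class of binary concepts is PAC learnable iff its VC dimension is finite, whether or not the labels are noisy \cite{BEHW,AB}. The learners in this theorem are arbitrary measurable functions. Agarwal et al.~\cite{Agarwal} asked what remains if they have to be programs. For inputs from $\mathbb{N}$, the work of Sterkenburg \cite{Sterkenburg} and of Delle Rose, Kozachinskiy, Rojas and Steifer \cite{DKRS} gives the answer: a class is computably learnable iff, for some $k$, one can compute from any $k$ points a labelling that no concept produces.

Most classes of interest live on $\mathbb{R}^m$, however. Ackerman, Asilis, Di, Freer and Tristan \cite{Ackerman} defined computable PAC learning over computable metric spaces and gave sufficient conditions for it. To our knowledge, a characterisation has been missing even for the real line. The discrete criterion is of little help there. To name a labelling of two reals that no threshold produces, we must assert either $x_1 \leq x_2$ or $x_2 \leq x_1$, and no program can always do so correctly. Moreover, a program that halts on every real and computes a binary function computes a constant. Classifiers must therefore be allowed to diverge on their decision boundary, and we count divergence as a mistake.

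In this paper we give the characterisation. Call a cover $(W_u)_{u \in \{0,1\}^k}$ of $X^k$ a \emph{witness} for a class if no concept gives the labelling $u$ to a tuple in $W_u$. A class has finite VC dimension iff it has a witness. What a program can learn depends on the kind of sets in the cover:
\begin{itemize}
\item The class is computably learnable from realisable data iff it has an effectively \emph{closed} witness (Theorem \ref{thm:real}).
\item It is computably learnable in the agnostic setting iff it has an effectively \emph{open} witness (Theorem \ref{thm:agn}).
\item It is learnable by a computable learner that always halts iff it has a \emph{decidable} witness (Theorem \ref{thm:total}).
\end{itemize}
With $k$ the least order of a witness of the relevant kind, the sample complexities are $\Theta((k+\log\frac1\delta)/\varepsilon)$ in the realisable case and $\Theta((k+\log\frac1\delta)/\varepsilon^2)$ in the agnostic case, for every class of VC dimension at least $2$. The results also cover partial concepts, subject to a mild condition in the second item.

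In the first two items, the lower bounds apply to randomised algorithms whose behaviour may depend on how a real number is presented to them. The matching learners are deterministic and depend only on the numbers themselves. Their outputs need not belong to the class, and we make no claim about their running time.

The main difficulty lies in the first item. With a closed witness we can discover that a labelling is permitted, but never that it is forbidden. The learner has to commit to predictions while further labellings may still appear, and it has to do so continuously in the data. Lemma \ref{lem:closedshare} shows that this costs only about a factor of two in the leave-one-out error.

Section \ref{sec:background} fixes the model. In Section \ref{sec:witnesses} we extract witnesses from algorithms, and in Sections \ref{sec:real} and \ref{sec:agn} we build learners from witnesses. Section \ref{sec:classes} applies the criteria. It shows, for example, that every computably parametrised class of finite VC dimension is computably learnable from realisable data at the optimal rate, while no algorithm learns thresholds on $\mathbb{R}$ agnostically.

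\section{Learning from inputs that can only be approximated}
\label{sec:background}

A program receives a point of a continuous space as a stream of better and better approximations, called a \emph{name}. By the time it halts it has read finitely many of them, so it can only ever confirm membership in open sets. We refer to \cite{Weihrauch,Pauly} for general accounts, and recall what we need.

\subsection*{Definitions and standard facts}

A \emph{computable metric space} is a metric space $(X,\rho)$ with a dense sequence $(\alpha_i)_{i\in\mathbb{N}}$ such that the reals $\rho(\alpha_i,\alpha_j)$ are uniformly computable. A name of $x$ is a sequence $(i_j)_{j \in \mathbb{N}}$ with $\rho(x,\alpha_{i_j})<2^{-j}$. A set is \emph{effectively open} if it is the union of a computably enumerable family of open balls with centres $\alpha_i$ and rational radii. Equivalently, membership is semidecidable from names. A set is \emph{effectively closed} if its complement is effectively open, and \emph{decidable} if it is both. A real function $g$ is \emph{lower semicomputable} if $\{g>q\}$ is effectively open uniformly in $q\in\mathbb{Q}$, and \emph{computable} if both $g$ and $-g$ are lower semicomputable. For computable metric spaces $Y$ and $\Theta$ we use three facts.
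\begin{description}
\item[(F1)] Every effectively open subset of $Y$ equals $\{\varphi>0\}$ for some computable $\varphi:Y\to[0,1]$. (Add up bump functions on its balls, with geometrically decreasing heights.)
\item[(F2)] If $G\subseteq Y\times(0,1)$ is effectively open, then the Lebesgue measure of $\{\zeta \mid (y,\zeta)\in G\}$ is a lower semicomputable function of $y$. (Enumerate rational intervals exhausting this section.)
\item[(F3)] If $G\subseteq\Theta\times Y$ is effectively open, so is $\{y\mid\exists\theta\ (\theta,y)\in G\}$. If $\Theta$ is computably compact, so is $\{y\mid\forall\theta\ (\theta,y)\in G\}$ \cite{Pauly}.
\end{description}

Fix a computable metric space $X$, and write $\two=\{0,1\}$, $\two_\bot=\{0,1,\bot\}$ and $[N]=\{1,\dots,N\}$. A \emph{concept} is a Borel map $h:X\to\two_\bot$, and it is \emph{total} if it avoids $\bot$. Throughout, $\HH$ is a non-empty class of concepts, with no computability assumption. A labelling $u\in\two^k$ is \emph{realised} at $x\in X^k$ if some $h\in\HH$ has $h(x_i)=u_i$ for all $i$. As in \cite{AHHM}, the VC dimension $\vc(\HH)$ is the supremum of those $k$ such that all labellings are realised at some $x \in X^k$.

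For a Borel probability measure $P$ on $X\times\two$, let $\err_P(h)=P\{(x,y)\mid h(x)\neq y\}$ and $\opt(P)=\inf_{h\in\HH}\err_P(h)$. We call $P$ \emph{realisable} if $\opt(P)=0$. The following notion of a learner is that of Crook, Morgan, Pauly and Roggenbach \cite{Crook}. Its total case is that of \cite{Ackerman}.

\begin{definition}
A \emph{learner} is a map $L:(X\times\two)^*\times X\to\two_\bot$ which is computable, in the sense that $L^{-1}(0)$ and $L^{-1}(1)$ are effectively open. It is \emph{total} if it avoids $\bot$.

For rational $\varepsilon,\delta\in(0,1)$, we say that $L$ \emph{$(\varepsilon,\delta)$-learns $\HH$ agnostically from $n \geq 1$ examples} if for every $P$, with probability at least $1-\delta$ over $S\sim P^n$, we have $\err_P(L(S,\cdot))\leq\opt(P)+\varepsilon$. In the \emph{realisable case} we ask this for realisable $P$ only. The learner \emph{PAC learns} $\HH$ if, for all $\varepsilon$ and $\delta$, it $(\varepsilon,\delta)$-learns $\HH$ from every sufficiently large number of examples.
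\end{definition}

A program that searches for a consistent hypothesis is usually not a learner in this sense, since the hypothesis it finds first depends on the names it is given. For the lower bounds we therefore use a more liberal notion.

\begin{definition}
An \emph{algorithm} is a Turing machine with access to the labels of a sample, to names of the sample points and of a query point, and to an infinite sequence of fair coins. It may output $0$ or $1$, or diverge. A \emph{naming scheme} is a Markov kernel assigning to each $x\in X$ a distribution on the names of $x$.

An algorithm $(\varepsilon,\delta)$-learns $\HH$ if the guarantee above holds under every naming scheme, applied independently to all examples. Here $\delta$ refers to the sample, its names and the coins, and the error is the probability of not outputting the label of a fresh named example.
\end{definition}

Every learner gives an algorithm with the same guarantees, by running its two semidecision procedures in parallel.

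\section{Witnesses and how algorithms provide them}
\label{sec:witnesses}

\begin{definition}
A \emph{witness of order $k \geq 1$} for $\HH$ is a family $(W_u)_{u\in\two^k}$ of sets with union $X^k$ such that $u$ is not realised at any $x\in W_u$. We write $\vccl(\HH)$, $\vcop(\HH)$ and $\vcdec(\HH)$ for the least $d \geq 0$ such that $\HH$ has a witness of order $d+1$ whose sets are, respectively, effectively closed, effectively open or decidable. The value is $\infty$ if there is no such $d$.
\end{definition}

\begin{example}
\label{ex:thresholds}
Consider the thresholds on $\mathbb{R}$, which give the label $1$ to $x\geq\theta$ and $0$ to $x<\theta$. The sets $W_{10}=\{x_1\leq x_2\}$, $W_{01}=\{x_2\leq x_1\}$ and $W_{00}=W_{11}=\emptyset$ form an effectively closed witness. Now give the thresholds a margin: the label is $1$ for $x\geq\theta+1$, it is $0$ for $x\leq\theta-1$, and it is $\bot$ in between. Then $W_{10}=\{x_1<x_2+2\}$ and $W_{01}=\{x_2<x_1+2\}$ form an effectively open witness.
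\end{example}

\begin{proposition}
$\vc(\HH)\leq\vccl(\HH)\leq\vcop(\HH)\leq\vcdec(\HH)$.
\end{proposition}

\begin{proof}
Only the middle inequality needs an argument. Write an effectively open witness as $W_u=\{\varphi_u>0\}$, by (F1). Then $\max_v\varphi_v$ is positive everywhere. Hence the effectively closed sets $\{\varphi_u=\max_v\varphi_v\}$, which cover $X^k$, are contained in the respective $W_u$.
\end{proof}

We shall see in Section \ref{sec:classes} that each of the three gaps can be infinite.

\paragraph*{Averaging over names}

A \emph{predictor} is a pair $p=(p_0,p_1)$ of lower semicomputable functions $(X\times\two)^*\times X\to[0,1]$ with $p_0+p_1\leq1$. We read $p_y(S,x)$ as the probability of answering $y$.

\begin{lemma}
\label{lem:names}
There is a naming scheme under which the output probabilities of every algorithm form a predictor.
\end{lemma}

\begin{proof}
Choose the entries of a name of $x$ independently, taking $i_j=i$ with a probability $\lambda_{j,i}(x)$ proportional to $2^{-i}\max\{0,2^{-j}-\rho(x,\alpha_i)\}$. The normalising sum is computable and positive, so the $\lambda_{j,i}$ are uniformly computable. For given labels, the names and coins on which an algorithm outputs $y$ form a computably enumerable union of cylinders. By inclusion and exclusion, the probability of a finite subunion is a rational polynomial in finitely many values of the $\lambda_{j,i}$ at the input points. The probability of the whole union is the supremum of these uniformly computable functions.
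\end{proof}

\paragraph*{Two lower bounds}

\begin{proposition}
\label{prop:lowerreal}
Let $\varepsilon\leq\frac18$ and $\delta\leq\frac1{10}$. If an algorithm $(\varepsilon,\delta)$-learns $\HH$ from $n$ examples in the realisable case, then $\vccl(\HH)\leq\lceil16\varepsilon n\rceil$. If a total learner does so, then $\vcdec(\HH)\leq\lceil16\varepsilon n\rceil$.
\end{proposition}

\begin{proof}
Let $p$ be the predictor from Lemma \ref{lem:names} and let $k=\lceil16\varepsilon n\rceil+1$. For $x\in X^k$ and $u\in\two^k$, let $P_{x,u}$ be the distribution of $(x_i,u_i)$, where the index $i$ is $1$ with probability $1-8\varepsilon$, and otherwise uniform in $\{2,\dots,k\}$. The points $x_i$ need not be distinct. Put
\[
b(x,u)=1-\frac1{k-1}\sum_{i=2}^k\EE_{S\sim P_{x,u}^n}\,p_{u_i}(S,x_i),\qquad W_u=\{x\mid b(x,u)\geq\tfrac14\}.
\]
The expectation is a finite sum over index sequences, with non-negative rational coefficients. So $1-b$ is lower semicomputable, and $W_u$ is effectively closed. For a total learner, $b(x,u)$ is a rational that we can compute exactly, and $W_u$ is decidable.

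Suppose that $u$ is realised at $x$. Then $P_{x,u}$ is realisable. A run with error at most $\varepsilon$ fails with probability at most $\frac18$ on a uniform index from $\{2,\dots,k\}$. Hence $b(x,u)\leq\frac18+\delta<\frac14$, and $x\notin W_u$.

Now fix any $x$ and let $u$ be uniformly random. An index $i\geq2$ is absent from the $n$ sampled indices with probability at least $1-8\varepsilon n/(k-1)\geq\frac12$. In that event $S$ is independent of $u_i$, so the mean of $p_{u_i}(S,x_i)$ is at most $\frac12$. Thus $\EE_u b(x,u)\geq\frac14$, and $x$ lies in some $W_u$.
\end{proof}

The sets above are closed because a failure may consist in divergence, which cannot be observed. An agnostic learner must answer even on pure noise, and then its failures can be observed. For this argument the benchmark itself has to answer. We call $\HH$ \emph{full} if for every finite subset of $X$, some $h \in \HH$ avoids $\bot$ on that subset. Every class that contains a total concept is full.

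\begin{proposition}
\label{prop:loweragn}
Let $\varepsilon\leq\frac1{200}$ and $\delta\leq\frac1{10}$. If $\HH$ is full and an algorithm $(\varepsilon,\delta)$-learns $\HH$ agnostically from $n$ examples, then $\vcop(\HH)\leq2048\,\varepsilon^2n$. If a total learner does so, then $\vcdec(\HH)\leq2048\,\varepsilon^2n$, whether or not $\HH$ is full.
\end{proposition}

\begin{proof}
Use the naming scheme of Lemma \ref{lem:names}, and let $\gamma=4\varepsilon$ and $k=\lfloor2048\,\varepsilon^2n\rfloor+1$. To sample from $P_{x,u}$, we now draw $i\in[k]$ uniformly, and label $x_i$ by $u_i$ with probability $\frac12+\gamma$ and by $1-u_i$ otherwise. For a fixed run, let $w$ be the probability of outputting $1-u_i$ on a freshly named $x_i$ with $i$ uniform, and let $a$ be the probability of diverging. The error of the run is
\begin{equation}
\label{eq:error}
\tfrac12-\gamma+2\gamma w+(\tfrac12+\gamma)a .
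\end{equation}
Let $w(x,u)$ and $a(x,u)$ be the means of $w$ and $a$ over runs on samples from $P_{x,u}^n$, and put $W_u=\{x\mid w(x,u)>\frac14\}$. As $w(\cdot,u)$ is lower semicomputable, $W_u$ is effectively open. For a total learner it is decidable, as before.

If $u$ is realised at $x$, then $\opt(P_{x,u})\leq\frac12-\gamma$. By \eqref{eq:error}, successful runs have $w\leq\frac18$. So $w(x,u)\leq\frac18+\delta<\frac14$, and $x\notin W_u$.

It remains to show that an arbitrary $x$ lies in some $W_u$. Fullness gives $\opt(P_{x,u})\leq\frac12+\gamma$ for all $u$. By \eqref{eq:error}, successful runs have $a\leq2(2\gamma+\varepsilon)=18\varepsilon$, and thus $a(x,u)\leq18\varepsilon+\delta<\frac14$. For a total learner, $a=0$ in any case.

If $u$ and $u'$ differ only at $i$, the two distributions of the $n$ sampled index--label pairs have Kullback--Leibler divergence $\frac nk\cdot2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\leq16\gamma^2n/k$. By Pinsker's inequality their total variation distance is at most $\sqrt{8\gamma^2n/k}\leq\frac14$. The function $(p_1-p_0)(S,x_i)$ takes values in $[-1,1]$. Pairing each $u$ with $u'$, we see that the mean of $(p_{u_i}-p_{1-u_i})(S,x_i)$ over uniform $u$ and $S \sim P_{x,u}^n$ is at most $\frac14$. Averaging over $i$ gives
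\[
\EE_u\bigl[1-a(x,u)-2w(x,u)\bigr]\leq\tfrac14 .
\]
Hence $\EE_u w(x,u)>\frac14$, as required.
\end{proof}

\paragraph*{Witnesses in the literature}

The hard distributions above are the classical ones \cite{EHKV,AB}. Running a no-free-lunch argument effectively, so as to compute an impossible labelling, is an idea from \cite{Agarwal,Sterkenburg}. On $X=\mathbb{N}$, a finite effectively open cover can be shrunk to a decidable one. For total concepts, $\vcop$ and $\vcdec$ then both equal the effective VC dimension of \cite{DKRS}. Closed witnesses have a precursor in the theory of bounded queries. For a class consisting of one subset of $\mathbb{N}$, having an effectively closed witness of order $k$ is what Beigel, Kummer and Stephan \cite{BKS} call $(2^k-1,k)$-verboseness.

\section{Learners for realisable data}
\label{sec:real}

Given $N$ points, their labellings form the vertices of the cube $\two^N$. Knowing all labels except the $i$-th singles out an edge of the cube, and predicting that label means awarding the edge to one of its ends. We allow edges to be divided. For $z=((x_1,y_1),\dots,(x_N,y_N))$, let $z^{\oplus i}$ be $z$ with the $i$-th label flipped.

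\begin{definition}
A \emph{sharing rule} is a uniformly lower semicomputable family of functions $s_i:(X\times\two)^N\to[0,1]$, for $1\leq i\leq N<\infty$, with $s_i(z)+s_i(z^{\oplus i})\leq1$. Its \emph{loss} on $z$ is $\sum_{i=1}^N(1-s_i(z))$.
\end{definition}

\paragraph*{From sharing rules to predictors}

A sharing rule gives a predictor $p$ as follows. To obtain $p_y(S,x)$, append $(x,y)$ to $S$, permute the result uniformly at random, and take the mean of $s_i$, where $i$ is the new position of the appended example. Then $p$ is symmetric in $S$. Writing $z_{-i}$ for $z$ without its $i$-th example,
\begin{equation}
\label{eq:loo}
\sum_{i=1}^N\bigl(1-p_{y_i}(z_{-i},x_i)\bigr)\ \text{ is the mean loss of the rule over all permutations of $z$.}
\end{equation}
For a sample $S$ of size $n \geq 1$, put $m=\lceil n/2\rceil$, let $S_t$ be the prefix of length $t$, and define
\[
\bar p_y(S,x)=\frac1m\sum_{t=m}^{2m-1}p_y(S_t,x),\qquad \err_P(\bar p,S)=\EE_{(x,y)\sim P}\bigl[1-\bar p_y(S,x)\bigr].
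\]
The next lemma is the martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ}. It was adapted to the agnostic case by Dughmi, Kalayci and York \cite{DKY}. We prove it in the form we need.

\begin{lemma}
\label{lem:average}
Let $S\sim P^n$.
\begin{enumerate}
\item If $P$ is realisable and the loss is at most $K$ on every $z$ whose labelling is realised, then with probability at least $1-\delta$ we have $\err_P(\bar p,S)\leq4(K+\ln\frac1\delta)/m$.
\item Let $h$ be a concept. If the loss on every $z \in (X \times \two)^N$ is at most $|\{i\mid h(x_i)\neq y_i\}|+K\sqrt N$, for all $N$, then with probability at least $1-\delta$ we have $\err_P(\bar p,S)\leq\err_P(h)+\bigl(K+\sqrt{8\ln(2/\delta)}\bigr)/\sqrt m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $S$ to $2m$ independent examples if necessary. For $m\leq t<2m$, let $\xi_t=1-p_{y_{t+1}}(S_t,x_{t+1})$ and $r_t=\EE[\xi_t\mid S_t]$, so that $\err_P(\bar p,S)=\frac1m\sum_t r_t$. Let $\mathcal{G}_t$ be the $\sigma$-algebra of events invariant under permutations of the first $t+1$ examples. By the symmetry of $p$, each $\xi_{t'}$ with $t'>t$ is $\mathcal{G}_t$-measurable. By exchangeability, $\EE[\xi_t\mid\mathcal{G}_t]$ is the sum in \eqref{eq:loo} for $z=S_{t+1}$, divided by $t+1$.

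1. The labelling of the sample is almost surely realised, so $\EE[\xi_t\mid\mathcal{G}_t]\leq K/m$. On $[0,1]$ we have $e^\xi\leq1+2\xi$. Conditioning on $\mathcal{G}_m,\mathcal{G}_{m+1},\dots$ in turn gives $\EE\exp(\sum_t\xi_t)\leq e^{2K}$. On $[0,1]$ we also have $e^{-\xi}\leq1-\xi/2$, and conditioning on the prefixes gives $\EE\exp(\sum_t(r_t/2-\xi_t))\leq1$. By the Cauchy--Schwarz inequality, $\EE\exp(\sum_t r_t/4)\leq e^K$. Now apply Markov's inequality.

2. Subtract the indicator of $h(x_{t+1})\neq y_{t+1}$ from $\xi_t$, to obtain $\xi_t'\in[-1,1]$. These variables have the same measurability properties. They satisfy $\EE[\xi'_t\mid\mathcal{G}_t]\leq K/\sqrt m$ and $\EE[\xi'_t\mid S_t]=r_t-\err_P(h)$. Apply the Azuma--Hoeffding inequality once backwards and once forwards. Each of
\[
\sum_t\xi'_t\leq K\sqrt m+\sqrt{2m\ln(2/\delta)},\qquad\sum_t\bigl(r_t-\err_P(h)-\xi'_t\bigr)\leq\sqrt{2m\ln(2/\delta)}
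\]
fails with probability at most $\delta/2$. Add them and divide by $m$.
\end{proof}

\paragraph*{Sharing without knowing the class}

We use the following theorem of Haussler, Littlestone and Warmuth.

\begin{proposition}[\cite{HLW}]
\label{prop:HLW}
If $A\subseteq\two^N$ has VC dimension at most $d$, then each edge of the cube with both ends in $A$ can be awarded to one of its ends in such a way that every vertex loses at most $d$ edges.
\end{proposition}

For each such $A$ we fix the first such award in some effective order. We cannot apply it to the set of all labellings that a closed witness permits, because we never know that we have seen them all. Instead we sort the labellings into levels, according to how easily they are seen to be permitted. Each level can be determined in finite time, and a labelling will turn out to have few neighbours in all earlier levels together.

\begin{lemma}
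\label{lem:closedshare}
If $\vccl(\HH)=d<\infty$, there is a sharing rule whose loss is at most $2d+1$ on every $z$ whose labelling is realised.
\end{lemma}

\begin{proof}
Let $(W_u)$ be an effectively closed witness of order $k=d+1$. By (F1), choose computable $\varphi_u:X^k\to[0,1]$ with zero set $W_u$. Given $x\in X^N$, define the \emph{weight} of $v\in\two^N$ by
\[
\omega_v=\min_{\iota:[k]\to[N]}\varphi_{v\circ\iota}(x\circ\iota).
\]
The weights are computable functions of $x$, and have three properties.
\begin{enumerate}
\item If $v$ is realised at $x$, then $\omega_v>0$. Indeed, each $v\circ\iota$ is realised at $x\circ\iota$.
\item The set $\{v\mid\omega_v>0\}$ has VC dimension at most $d$. Indeed, for injective $\iota$ there is some $u$ with $x\circ\iota\in W_u$, and every $v$ with $v\circ\iota=u$ has weight $0$.
\item Every $v$ has at most $k$ neighbours of strictly larger weight. Indeed, let $\iota$ attain the minimum for $v$. Flipping a label outside the image of $\iota$ leaves this term unchanged, and so cannot increase the weight.
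\end{enumerate}
For $\zeta\in(0,1)$, let the \emph{level} of $v$ be $\lfloor\zeta+1/\omega_v\rfloor$, which is $\infty$ if $\omega_v=0$. An edge between different levels is awarded to the end of smaller level. The vertices of one finite level form a set $A$ of VC dimension at most $d$, by the second property, and the edges inside $A$ are awarded as fixed after Proposition \ref{prop:HLW}. Edges inside level $\infty$ are not awarded.

For $z$ with points $x$ and labelling $v$, let $s_i(z)$ be the measure of those $\zeta$ for which $v$ is awarded its edge in direction $i$. The awards depend only on $x$ and $\zeta$, so $s_i(z)+s_i(z^{\oplus i})\leq1$. If $v$ is realised, it has finite level. A neighbour of smaller level has strictly larger weight, so for each $\zeta$ the vertex $v$ loses at most $k$ edges to smaller levels. It loses at most $d$ edges within its own level, and none to larger levels. Integrating over $\zeta$ bounds the loss by $2d+1$.

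It remains to check lower semicomputability. For an integer $j\geq1$ and a partition of $\two^N$ into three sets $A^-,A,A^+$, consider the set of pairs $(x,\zeta)$ such that
\[
\zeta+1/\omega_{v'}\ \text{ is less than $j$ for $v' \in A^-$, in $(j,j+1)$ for $v' \in A$, and greater than $j+1$ for $v' \in A^+$.}
\]
These conditions are strict comparisons of $\omega_{v'}(j-\zeta)$ and $\omega_{v'}(j+1-\zeta)$ with $1$, also when $\omega_{v'}=0$. So the set is effectively open, uniformly in $j$ and the partition. If $v\in A$, the partition alone determines whether $v$ is awarded its edge in direction $i$. Let $G$ be the union of these sets, over all $j$ and all partitions such that $v\in A$, the set $A$ has VC dimension at most $d$, and $v$ is awarded that edge. For fixed $x$, only countably many $\zeta$ make some $\zeta+1/\omega_{v'}$ an integer. Hence $s_i(z)$ is the measure of the section of $G$ at $x$, and (F2) applies.
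\end{proof}

\begin{theorem}
\label{thm:real}
The following are equivalent:
\begin{enumerate}
\item Some algorithm $(\frac18,\frac1{10})$-learns $\HH$ in the realisable case, from some number of examples.
\item $\HH$ has an effectively closed witness.
\item Some learner PAC learns $\HH$ in the realisable case.
\end{enumerate}
If $d=\vccl(\HH)$ is finite, then a single learner $(\varepsilon,\delta)$-learns $\HH$ in the realisable case from any $n\geq16(2d+1+\ln\frac1\delta)/\varepsilon$ examples, for all $\varepsilon$ and $\delta$. For $\varepsilon\leq\frac18$ and $\delta\leq\frac1{10}$, every algorithm needs more than $(d-1)/(16\varepsilon)$ examples.
\end{theorem}

\begin{proof}
The implication $3\Rightarrow1$ is immediate. Proposition \ref{prop:lowerreal} gives $1\Rightarrow2$ and the lower bound. For the rest, let $\bar p$ come from the rule of Lemma \ref{lem:closedshare}. Put $L(S,x)=y$ if $\bar p_y(S,x)>\frac12$, and $L(S,x)=\bot$ if there is no such $y$. The two conditions are effectively open and exclude each other, so $L$ is a learner. If $L(S,x)\neq y$, then $1-\bar p_y(S,x)\geq\frac12$. Hence $\err_P(L(S,\cdot))\leq2\err_P(\bar p,S)$, and the first part of Lemma \ref{lem:average} gives the upper bound.
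\end{proof}

\paragraph*{One-inclusion graphs in the learning literature}

Predicting by awarding edges is the one-inclusion strategy of \cite{HLW}. Alon, Hanneke, Holzman and Moran \cite{AHHM} showed that it learns partial concepts, for which choosing a consistent concept can fail completely. Both works assume that the set of realised labellings is known. The third property of the weights is the familiar bound on the number of extreme constraints of an optimisation problem, as used in \cite{GW}. In Lemma \ref{lem:closedshare} it lets us make awards that never have to be revised.

\section{Learners for noisy data}
\label{sec:agn}

An open witness lets us rule labellings out, and so bound from above how many examples any concept can get right. We will turn this bound into a sharing rule. The loss of that rule depends on how large the bound is for random labels.

\paragraph*{Agreement with random labels}

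For total concepts, the following lemma is the usual chaining bound on the Rademacher complexity. For partial concepts it follows from the disambiguation theorem of \cite{AHHM} up to a logarithmic factor. We know of no reference for the sharp form. The proof combines boosting \cite{FS} with a chaining argument in which the approximations may abstain.

\begin{lemma}
\label{lem:random}
Let $\FF$ be a non-empty family of partial maps from $[N]$ to $\{-1,1\}$ which is closed under restriction, and which does not contain all $2^k$ maps on any set of size $k \geq 1$. For $\sigma\in\{-1,1\}^N$, let $f(\sigma)=\max\{|R|\mid\sigma|_R\in\FF\}$. For uniform $\sigma$ we have $\EE f(\sigma)\leq N/2+C_0\sqrt{kN}$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
We may assume $k\leq N$.

\emph{A weak learner.} A sequence in $([N]\times\{-1,1\})^{8k}$ determines a vector in $\{-1,1\}^N$ as follows. If $i$ occurs in the sequence, repeat its first label. Otherwise, consider the members of $\FF$ whose domain consists of $i$ and the points of the sequence. They form a class of VC dimension below $k$. If exactly one of them agrees with the sequence, use its value at $i$. If two do, use the winner of their edge under Proposition \ref{prop:HLW}. If none does, use $1$.

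On $8k+1$ points labelled by some $\tau\in\FF$, this rule makes fewer than $k$ leave-one-out mistakes. So for any distribution $\mu$ on the domain of $\tau$, a sample from $\mu^{8k}$ labelled by $\tau$ gives expected $\mu$-error at most $\frac18$. It thus gives $\mu$-error at most $\frac14$ with probability at least $\frac12$.

\emph{Approximations at every scale.} For each $\sigma$, fix a set $R=R(\sigma)$ attaining $f(\sigma)$. For $j\geq1$, call $g\in\{-1,1\}^N$ a \emph{$j$-approximation} of $\sigma$ if it differs from $\sigma$ on at most $2^{-j}N$ points of $R$. Draw $T=6j$ sequences uniformly and independently, apply the weak learner to each, and take the majority vote, with ties resolved to $1$. We claim that, for every $\sigma$ with $|R|\geq N/2$, the vote is a $j$-approximation with probability at least $2^{-252kj^2}$.

After $t$ rounds, give $i\in R$ the weight $2^\ell$, where $\ell$ is the number of rounds so far whose vector differs from $\sigma$ at $i$. Let $\mu_t$ be the resulting distribution on $R$. Then $\mu_t(i)\leq2^{t+1}/N$, so the uniform probability $1/(2N)$ of the pair $(i,\sigma_i)$ is at least $2^{-t-2}\mu_t(i)$. The next round therefore has $\mu_t$-error at most $\frac14$ with conditional probability at least $2^{-1-8k(t+2)}$. All rounds do so with probability at least $2^{-7kT^2}=2^{-252kj^2}$. In that event the final weights sum to at most $(5/4)^TN$, and each point where the vote is wrong has weight at least $2^{T/2}$. Since $(5/4)^6/2^3<\frac12$, the claim follows.

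Let $G_j$ consist of $2^{256kj^2}$ independent such votes. It contains no $j$-approximation of a given $\sigma$ with $|R|\geq N/2$ with probability at most $e^{-16j}$. By averaging we can fix the sets $G_j$ so that the following event $E_1$ has probability at least $\frac78$ over $\sigma$: either $f(\sigma)<N/2$, or each $G_j$ contains a $j$-approximation of $\sigma$.

\emph{Chaining.} Consecutive approximations may differ on many points outside $R$. When they do, we abstain on their disagreements. Given $g_1\in G_1,g_2\in G_2,\dots$, define vectors $q_j\in\{-1,0,1\}^N$ by $q_0=0$, $q_1=g_1$ and $\Delta_1=[N]$, and for $j\geq2$ as follows. Let
\[
\Delta_j=\{i\mid q_{j-1}(i)\notin\{0,g_j(i)\}\}.
\]
Call $j \geq 1$ \emph{heavy} if $|\Delta_j|>12\cdot2^{-j}N$, so that $1$ is not heavy. Outside $\Delta_j$, let $q_j=q_{j-1}$. On $\Delta_j$, let $q_j=0$ if $j$ is heavy, and $q_j=g_j$ otherwise. Thus $q_j(i)\in\{0,g_j(i)\}$, and zeros are permanent for $j \geq 1$.

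The vector $q_j-q_{j-1}$ is supported on $\Delta_j$ and has entries in $[-2,2]$. It is determined by $(g_1,\dots,g_j)$, for which there are at most $2^{256kj^3}$ choices. By Hoeffding's inequality,
\begin{equation}
\label{eq:step}
\langle\sigma,q_j-q_{j-1}\rangle\leq48\sqrt{kj^3|\Delta_j|}
\end{equation}
fails for a given choice with probability at most $e^{-288kj^3}$. So the event $E_2$ that \eqref{eq:step} holds for all $j$ and all choices has probability at least $\frac78$.

Take $\sigma\in E_1\cap E_2$ with $|R|\geq N/2$, and let each $g_j \in G_j$ be a $j$-approximation. Choose $J\geq1$ with $\sqrt{N/k}<2^J\leq2\sqrt{N/k}$, and let $Z$ be the zero set of $q_J$. It is the disjoint union of the $\Delta_j$ for heavy $j\leq J$. For $j\geq2$, the vectors $g_{j-1}$ and $g_j$ differ throughout $\Delta_j$, so $|\Delta_j\cap R|\leq3\cdot2^{-j}N$. It follows that $|Z\cap R|\leq|Z|/4$. Therefore
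\[
\langle\sigma,q_J\rangle\geq|R\setminus Z|-2^{1-J}N-\bigl|[N]\setminus(R\cup Z)\bigr|\geq2|R|-N+\tfrac12|Z|-2\sqrt{kN}.
\]
In the other direction, the right side of \eqref{eq:step} is at most $48\sqrt{12kj^32^{-j}N}$ if $j$ is not heavy. It is always at most $\frac12|\Delta_j|+1152\,kj^3$, and we use this for heavy $j$. Summing over $j\leq J$, and using $J^4=O(2^J)$, gives
\[
\langle\sigma,q_J\rangle\leq\tfrac12|Z|+O(\sqrt{kN})+O(kJ^4)=\tfrac12|Z|+O(\sqrt{kN}).
\]
The terms $\frac12|Z|$ cancel. So $f(\sigma)\leq N/2+O(\sqrt{kN})$ with probability at least $\frac34$.

Finally, flipping one sign changes $f$ by at most $1$, so its variance is at most $N/4$ by the Efron--Stein inequality. By Chebyshev's inequality, $f\geq\EE f-\sqrt N$ with probability at least $\frac34$. Some $\sigma$ satisfies both bounds, which proves the lemma.
\end{proof}

\paragraph*{Sharing from an open witness}

The last step of the next proof is Cover's method for sequential prediction \cite{Cover}.

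\begin{lemma}
\label{lem:openshare}
If $\HH$ has an effectively open witness of order $k$, there is a uniformly computable sharing rule with $s_i(z)+s_i(z^{\oplus i})=1$ whose loss on $z\in(X\times\two)^N$ is at most $|\{i\mid h(x_i)\neq y_i\}|+C_0\sqrt{kN}$, for every $h\in\HH$.
\end{lemma}

\begin{proof}
Write $W_u=\{\varphi_u>0\}$ by (F1). Since the $W_u$ cover $X^k$, the functions $\psi_u=\varphi_u/\max_v\varphi_v$ are computable, and at every tuple one of them equals $1$. Let $z$ have points $x$ and labelling $y$. For $R\subseteq[N]$ define
\[
c(z,R)=\max_{\iota:[k]\to R}\psi_{y\circ\iota}(x\circ\iota),\qquad F(z)=\sum_{r=1}^N\Bigl(1-\min_{|R|=r}c(z,R)\Bigr),
\]
with $c(z,\emptyset)=0$. Then $F$ is computable. As $c(z,R)$ is monotone in $R$, we have
\[
F(z)=\int_0^1\max\{|R|\mid c(z,R)<\zeta\}\,d\zeta .
\]
The number $c(z,R)$ depends only on $x$ and $y|_R$. For fixed $x$ and $\zeta\in(0,1)$, the partial labellings $y|_R$ with $c(z,R)<\zeta$ form a family as in Lemma \ref{lem:random}, after renaming the labels. Hence the mean of $F$ over all labellings of $x$ is at most $N/2+C_0\sqrt{kN}$, and flipping one label changes $F$ by at most $1$. If $R$ is the set of examples that some $h\in\HH$ labels correctly, then $c(z,R)=0$, and so $F(z)\geq|R|$.

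Let $F_i(z)$ be the mean of $F$ when the labels $y_{i+1},\dots,y_N$ are replaced by uniformly random ones, and put
\[
s_i(z)=\tfrac12+F_i(z)-F_{i-1}(z)=\tfrac12+\tfrac12\bigl(F_i(z)-F_i(z^{\oplus i})\bigr).
\]
The second expression shows that $s_i(z)\in[0,1]$ and $s_i(z)+s_i(z^{\oplus i})=1$. The first telescopes, so the loss is $N/2-F(z)+F_0(z)\leq N-|R|+C_0\sqrt{kN}$.
\end{proof}

\paragraph*{Breaking ties}

Rounding a predictor at $\frac12$ may double its error, which we can no longer afford. We have to select a rounding threshold from the data, and a computable selection diverges at ties. To make ties unlikely we perturb the comparison, using labels in place of coins. Labels were used as a source of randomness in \cite{HKLW}.

\begin{theorem}
\label{thm:agn}
For a full class $\HH$, the following are equivalent:
\begin{enumerate}
\item Some algorithm $(\frac1{200},\frac1{10})$-learns $\HH$ agnostically, from some number of examples.
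\item $\HH$ has an effectively open witness.
\item Some learner PAC learns $\HH$ agnostically.
\end{enumerate}
If $d=\vcop(\HH)$ is finite, there are learners $L_\varepsilon$, uniformly computable in $\varepsilon$, such that $L_\varepsilon$ $(\varepsilon,\delta)$-learns $\HH$ agnostically from $C(d+1+\ln\frac1\delta)/\varepsilon^2$ or more examples. Here $C$ is an absolute constant, and this bound does not need fullness. For $\varepsilon\leq\frac1{200}$ and $\delta\leq\frac1{10}$, every algorithm needs at least $d/(2048\,\varepsilon^2)$ examples.
\end{theorem}

\begin{proof}
Again $3\Rightarrow1$ is immediate, and Proposition \ref{prop:loweragn} gives $1\Rightarrow2$ and the lower bound. It suffices to construct the $L_\varepsilon$. Running $L_\varepsilon$ with $\varepsilon=1/(1+\lceil n^{1/4}\rceil)$ on samples of size $n$ then gives $2\Rightarrow3$.

Put $\eta=\varepsilon/8$ and $M=\lceil1/\eta\rceil$. Split the sample into three blocks $S$, $V$ and $T$ of equal size $n$, discarding at most two examples. If one of the two labels occurs at most $\eta n$ times in $T$, output the other label at every query point.

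Otherwise, let $\bar p$ come from the rule of Lemma \ref{lem:openshare}. Then $g(x)=\bar p_1(S,x)=1-\bar p_0(S,x)$ is computable from $S$ and $x$, and $\err_P(\bar p,S)=\EE_P|g(x)-y|$. For $j\in[M]$, let $c_j(x)$ be $1$, $0$ or $\bot$ according to whether $g(x)$ is greater than, less than or equal to $j/M$. Let $\ell_j(x,y)$ be $1-(2y-1)(Mg(x)-j)$, clipped to $[0,1]$. Then $\ell_j(x,y)=1$ whenever $c_j(x)\neq y$. Counting the $j$ with $\ell_j(x,y)>0$ gives
\begin{equation}
\label{eq:ramp}
\frac1M\sum_{j=1}^M\ell_j(x,y)\leq|g(x)-y|+2\eta .
\end{equation}
Let $e_j$ be the mean of $\ell_j$ over $V$. With $y_1,\dots,y_n$ the labels of $T$, put
\[
\beta=\min_je_j+\eta\Bigl(2^{-n-1}+\sum_{i=1}^n2^{-i}y_i\Bigr).
\]
If $e_j\neq\beta$ for all $j$, answer $c_j(x)$ for the least $j$ with $e_j<\beta$. If some $e_j$ equals $\beta$, answer $\bot$. The answers $0$ and $1$ are described by conditions on labels and by strict inequalities between computable functions, so this is a learner.

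Let $n\geq C'(d+1+\ln\frac1\delta)/\eta^2$ for a sufficiently large absolute constant $C'$. Each of the following fails with probability at most $\delta/5$.
\begin{enumerate}
\item The frequency of the label $1$ in $T$ is within $\eta$ of its probability. This is Hoeffding's inequality.
\item We have $\err_P(\bar p,S)\leq\opt(P)+2\eta$. This is the second part of Lemma \ref{lem:average}, for some $h\in\HH$ with $\err_P(h)\leq\opt(P)+\eta$.
\item The mean of $|g(x)-y|$ over $V$ is at most $\err_P(\bar p,S)+\eta$. This is Hoeffding's inequality, given $S$.
\item For all $j$, the error of $c_j$ on $V$ is within $2\eta$ of $\err_P(c_j)$. The mistakes of $c_j$ form the set $\{y=0,\ g\geq j/M\}\cup\{y=1,\ g\leq j/M\}$. Each of the two parts ranges over a chain as $j$ varies, so the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} bounds the failure probability by $4e^{-2n\eta^2}$.
\item If both labels occur more than $\eta n$ times in $T$, then no $e_j$ equals $\beta$. Given $S$ and $V$, distinct label strings give distinct values of $\beta$, so at most $M$ strings cause a tie. A string whose rarer label occurs $r>\eta n$ times has probability at most $1/\binom nr\leq2^{-r}$, by exchangeability. So the failure probability is at most $M2^{-\eta n}$.
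\end{enumerate}
Suppose that all five hold. If the learner outputs a constant because of $T$, its error is at most $2\eta$. Otherwise it outputs some $c_j$, and \eqref{eq:ramp} gives
\[
\err_P(c_j)\leq e_j+2\eta\leq\min_{j'}e_{j'}+3\eta\leq\err_P(\bar p,S)+6\eta\leq\opt(P)+\varepsilon.\qedhere
\]
\end{proof}

\paragraph*{Total learners}

The same constructions cover learners that always halt. This extends the characterisation of \cite{Sterkenburg,DKRS} from $\mathbb{N}$ to all computable metric spaces.

\begin{theorem}
\label{thm:total}
The following are equivalent:
\begin{enumerate}
\item Some total learner PAC learns $\HH$ in the realisable case.
\item $\HH$ has a decidable witness.
\item Some total learner PAC learns $\HH$ agnostically.
\end{enumerate}
The sample bounds of Theorems \ref{thm:real} and \ref{thm:agn} hold for total learners with $d=\vcdec(\HH)$.
\end{theorem}

\begin{proof}
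Clearly $3\Rightarrow1$. Propositions \ref{prop:lowerreal} and \ref{prop:loweragn} give $1\Rightarrow2$ and the lower bounds. Given a decidable witness, let $\varphi_u$ be the indicator of $X^k \setminus W_u$ in Lemma \ref{lem:closedshare}, and the indicator of $W_u$ in Lemma \ref{lem:openshare}. In the former, all weights are then $0$ or $1$, and the awards do not depend on $\zeta$. Every number compared by either learner is now a rational that can be computed exactly. We can therefore decide whether the answer would be $\bot$, and answer $0$ instead. This does not increase the error.
\end{proof}

If $\vc(\HH)\geq2$, the classical lower bounds $\Omega(\ln\frac1\delta/\varepsilon)$ and $\Omega(\ln\frac1\delta/\varepsilon^2)$ apply on two shattered points, also to randomised rules \cite{BEHW,AB}. For small $\varepsilon$ and $\delta$, the upper bounds in all three theorems are then tight in $d$, $\varepsilon$ and $\delta$ simultaneously.

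\section{Remarks on which classes have witnesses}
\label{sec:classes}

\paragraph*{Computable parametrisations}

\begin{corollary}
\label{cor:param}
Let $\Theta$ be a computable metric space, let $h:\Theta\times X\to\two_\bot$ be computable, and let $\HH=\{h(\theta,\cdot)\mid\theta\in\Theta\}$. Then $\vccl(\HH)=\vc(\HH)$.
\end{corollary}

\begin{proof}
By (F3), the set of tuples at which $u$ is realised is effectively open. For $k>\vc(\HH)$, the complements of these sets cover $X^k$.
\end{proof}

In the realisable case, computability thus costs such a class only a constant factor in the number of examples. This applies to the sign of the output of any fixed network architecture with computable activation functions, with $\bot$ where the output vanishes. It also applies to the closed half-spaces in $\mathbb{R}^m$, since a small shift of the boundary shows that they realise the same labellings as the signs of affine functions.

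\paragraph*{Equality tests}

Concepts may even involve tests that no program can perform.

\begin{corollary}
Let $f_1,\dots,f_r$ be real polynomials in $(\theta,x)\in\mathbb{R}^l\times\mathbb{R}^m$, and let $B:\{-1,0,1\}^r\to\two$. Some learner PAC learns the class of concepts $x\mapsto B(\operatorname{sgn}f_1(\theta,x),\dots,\operatorname{sgn}f_r(\theta,x))$ in the realisable case.
\end{corollary}

\begin{proof}
Treating the coefficients as further parameters only enlarges the class, so we may assume that they are rational. Add a parameter $\eta>0$. Replace $\operatorname{sgn}t$ by $1$ if $t>\eta$, by $0$ if $|t|<\eta$ and by $-1$ if $t<-\eta$, and let the concept answer $\bot$ if some $|f_j|$ equals $\eta$. The new class is computably parametrised. Its positive sets form a semialgebraic family, so its VC dimension is finite \cite{GJ}. By Corollary \ref{cor:param} it has an effectively closed witness. Every labelling realised by the old class is realised by the new one, for small enough $\eta$. So the same witness serves for the old class, and Theorem \ref{thm:real} applies.
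\end{proof}

\paragraph*{Finite VC dimension is not enough}

\begin{proposition}
There is a computable sequence of finite sets of rationals whose indicator functions on $\mathbb{R}$ form a class of VC dimension $1$ with no closed witness. Hence no algorithm learns this class, even in the realisable case.
\end{proposition}

\begin{proof}
Enumerate all finite non-empty lists of non-empty open rational intervals. Let $A_j$ contain one rational from each interval of the $j$-th list, avoiding all rationals used before. The $A_j$ are pairwise disjoint, so the VC dimension is $1$. Given $u\in\two^k$ and an open rational box in $\mathbb{R}^k$, some $A_j$ meets every side of the box. Choose $x_i$ in the $i$-th side, inside $A_j$ if $u_i=1$ and outside it otherwise. This shows that $u$ is realised on a dense set. A closed set $W_u$ avoiding it is nowhere dense, and finitely many such sets do not cover $\mathbb{R}^k$.
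\end{proof}

\paragraph*{Noise on connected spaces}

\begin{corollary}
\label{cor:connected}
Let $\HH$ be full. Suppose that every neighbourhood of some point $x_0$ contains two points to which a single concept gives the labels $0$ and $1$. Then no algorithm $(\frac1{200},\frac1{10})$-learns $\HH$ agnostically. In particular, if $X$ is connected, a class of total concepts is agnostically learnable by an algorithm iff all its members are constant.
\end{corollary}

\begin{proof}
Using the two points with repetitions, we can realise any $u\in\two^k$ arbitrarily close to $(x_0,\dots,x_0)$. This tuple therefore lies in no set of an open witness, so there is no such witness, and Theorem \ref{thm:agn} applies. On a connected space, a non-constant total concept fails to be locally constant at some $x_0$. A class of constants has the witness with $W_{01}=X^2$ and all other sets empty.
\end{proof}

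The equivalence of realisable and agnostic learnability thus fails for programs, already for thresholds and half-spaces. For thresholds we have $\vccl=1$ and $\vcop=\infty$. Fullness cannot be dropped from Theorem \ref{thm:agn}. The class whose only member is the sign on $\mathbb{R}$, with $\bot$ at $0$, has no open witness by the argument just given. Yet the learner that always returns this member has error exactly $\opt(P)$.

\paragraph*{Margins}

A margin and a compact parameter space restore agnostic learnability.

\begin{corollary}
Let $\Theta$ be computably compact and let $f:\Theta\times X\to\mathbb{R}$ be computable. Let $\HH$ consist of the concepts that are $1$ where $f(\theta,\cdot)\geq1$, are $0$ where $f(\theta,\cdot)\leq-1$, and are $\bot$ elsewhere. Then $\vcop(\HH)=\vc(\HH)$.
\end{corollary}

\begin{proof}
The labelling $u$ is not realised at $x$ iff for all $\theta$ there is an $i$ with $(2u_i-1)f(\theta,x_i)<1$. This condition is effectively open by (F3).
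\end{proof}

A margin does not give a total learner. If $X$ is connected, every set in a decidable witness is $\emptyset$ or $X^k$. There is then no such witness once some concept takes both labels. The margin thresholds of Example \ref{ex:thresholds} therefore have $\vcop=1$ and $\vcdec=\infty$.

\paragraph*{Continuity}

All our proofs relativise. Relative to a suitable oracle, any given separable metric space, continuous learner or finite family of open or closed sets becomes effective. Deleting the word ``effectively'' from Theorems \ref{thm:real} and \ref{thm:agn} therefore characterises the classes that have continuous learners, that is, learners for which $L^{-1}(0)$ and $L^{-1}(1)$ are open. The negative results of this section are topological, and no oracle removes them.

\section{Future work}

We have treated learners that may diverge at individual query points, and learners that never diverge. In between lie learners that must answer every query whenever the sample is realisable. An effectively closed witness is necessary for these and a decidable one is sufficient, but we have not characterised them. Proper learning over continuous domains is not covered either.

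Corollary \ref{cor:connected} concerns learning under all distributions. It would be useful to have a version of Theorem \ref{thm:agn} for restricted families, such as the distributions with a density, where a witness might be allowed to omit a negligible set of tuples.

Finally, the distinction between closed and open witnesses makes sense for many labels, for regression, and for the robust losses studied over $\mathbb{N}$ in \cite{GLU}. We do not know whether it separates realisable from agnostic learning in the same way in these settings.

\end{document}
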